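# Consistent Peri-Null Bayes Factors Against a Given Alternative, and the Price of Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes factor loses its consistency when the point-null is replaced by a narrow, smooth peri-null. The known repairs change the alternative hypothesis, bring back the point mass, or let the prior depend on the sample size, which is incoherent. We determine what a fixed null prior can achieve against an arbitrary alternative that is left untouched. In every dominated model, some fixed prior makes the Bayes factor consistent at every null parameter, and almost surely under the alternative, exactly when some test is consistent in this sense. For independent and identically distributed observations this covers each weakly closed null, parametric or not, to which the alternative gives probability zero. We also find the exact price of coherence: a rate of evidence $L_n$ attained by sample-size-dependent priors can always be converted into the rate $G(L_n)$ for a fixed prior if and only if $\int^\infty G(x)x^{-2}\,dx<\infty$. In regular $p$-dimensional models, the nulls that admit an everywhere consistent Bayes factor are the sets of volume zero that are both $F_\sigma$ and $G_\delta$. The best growth exponent is $(p-D)/2$, where $D$ is the packing dimension of the null.

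**Keywords:** Coherence · Composite null hypothesis · Consistency · Packing dimension

> *… attach probabilities near 1 to a law.*
>
> Jeffreys, 1977

## 1 Introduction

A Bayes factor compares how well two hypotheses predicted the data $Y^n=(Y_1,\dots,Y_n)$. Let the null hypothesis confine the parameter to a set $N$, with prior $\mu$, and let the alternative assign it a prior $\Pi$. The evidence for the null is

$$
\mathrm{BF}_n(\mu)=\frac{\int f(Y^n\mid\theta)\,\mu(d\theta)}{\int f(Y^n\mid\theta)\,\Pi(d\theta)} . \tag{1}
$$

Jeffreys wanted this evidence to grow without bound when the null is true. Critics such as Tukey (1991) replied that an effect is never exactly zero, and the usual response is to spread $\mu$ over a small neighborhood of zero.

Ly and Wagenmakers (2022) showed that for such a smooth *peri-null*, Eq. (1) converges to a ratio of prior densities and is therefore inconsistent. They considered three remedies. One can cut the null region out of the alternative, or restore a point mass at zero (for both, see Morey and Rouder, 2011). One can also shrink the peri-null as $n$ grows (cf. Berger and Delampady, 1987). The third remedy is *incoherent*: the result changes when the same data are processed in batches.

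This leaves a basic question. The alternative is given, and we may choose one null prior, once. For which $N$ can we obtain consistency at every $\theta\in N$, and how much evidence do we lose by not adapting the prior to $n$?

The question arises for any composite null. Doob's (1949) argument gives consistency at $\mu$-almost every null parameter (see also Kleijn, 2016). This settles the case in which $N$ is a single distribution (Dass and Lee, 2004). Results that hold at every point of a composite null require $\Pi$ to put sufficiently little mass near that point (Ghosal et al., 2008; McVinish et al., 2009). Such conditions are hard to verify for nonparametric alternatives; Tokdar and Martin (2011), for instance, turn to simulation.

There are also general ways to make a mixture over $N$ compete with a given predictor. The reverse information projection (Li, 1999; Grünwald et al., 2024; Lardy et al., 2023) does so at every null parameter, but it depends on $n$ and may be only a limit of mixtures. For finite alphabets, Ryabko (2016, 2019) obtains a fixed prior at an additional log loss of order $\log n$. That is too much for our purpose. The entire log evidence for a regular point-null is $\frac12\log n$, and against a general alternative it can grow arbitrarily slowly.

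Below we show, first, that one prior can serve any finite range of sample sizes at a cost that does not depend on the range (Theorem 1). From this we deduce a necessary and sufficient condition for consistency in all dominated models (Theorem 2), and an integral test for the evidence that survives the demand for coherence (Theorem 3). We then characterize the consistent peri-nulls of regular models and their best growth exponents (Theorem 4). We end with an explicit peri-null $t$-test that is coherent and consistent, has no point mass, and keeps the Cauchy alternative.

## 2 One Null Prior for Many Sample Sizes

Let $P_\theta$, $\theta\in\Theta$, and $Q$ be laws of the sequence $Y_1,Y_2,\dots$, and let $\mathcal F_n=\sigma(Y^n)$. We assume only that the model is *dominated*: on each $\mathcal F_n$ these laws have densities $f_{\theta,n}$ and $q_n$ with respect to a common $\sigma$-finite measure. As usual, $f_{\theta,n}$ is jointly measurable and points of $\Theta$ are measurable. The observations may be dependent.

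The null is any nonempty set $N\subset\Theta$, and $Q$ is the alternative. For a finite measure $\mu$ on $\Theta$ write

$$
P_\mu=\int P_\theta\,\mu(d\theta),\qquad m_{\mu,n}=\int f_{\theta,n}\,\mu(d\theta),\qquad \mathrm{BF}_n(\mu)=m_{\mu,n}/q_n ,
$$

with $0/0=1$. Eq. (1) is the case $Q=P_\Pi$. Priors are probability measures, and *discrete* means carried by a countable set. For any prior, $\mathrm{BF}_n(\mu)$ is a nonnegative $Q$-supermartingale, and

$$
Q(\mathrm{BF}_n(\mu)\ge x)\le 1/x. \tag{2}
$$

**Theorem 1 (A null prior for a finite horizon).** *For every integer $T$ and every $a>0$ there is a discrete prior $\mu$ on $N$ such that*

$$
\sup_{\theta\in N}P_\theta\big(m_{\mu,n}<a\,q_n\ \text{ for some } n\le T\big)\le 10a. \tag{3}
$$

The proof is in Appendix A. For any $\mu$, Ville's inequality gives such a bound on average over $\theta\sim\mu$. The point of the theorem is that the bound can be made to hold at each $\theta$, with no compactness or continuity assumption.

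Discreteness is optional. Say that a prior $\Lambda$ on $N$ has *full support* if, for all $\theta\in N$, $T$ and $\varepsilon>0$, it charges a set of parameters whose laws on $\mathcal F_T$ are within $\varepsilon$ of $P_\theta$ in total variation. Apply Theorem 1 to the dominated family $\{P_\nu:\nu\text{ a prior},\ \nu\ll\Lambda\}$. The resulting countable mixture is a prior $\mu\ll\Lambda$. The bound concerns a fixed event in $\mathcal F_T$, so it passes to total variation limits, and Eq. (3) holds for this $\mu$.

The next lemma turns any sequence of events that are rare under the alternative into evidence for the null.

**Lemma 1 (From tests to a fixed prior).** *Let $n_1<n_2<\cdots$, $E_k\in\mathcal F_{n_k}$ and $g_k>0$, with $\sum_k g_kQ(E_k)<\infty$. There is a prior $\mu$ on $N$ such that, for every $\theta\in N$, $P_\theta$-almost surely for all large $k$,*

$$
E_k\text{ occurs}\quad\Longrightarrow\quad \mathrm{BF}_n(\mu)\ge g_k\ \text{ for all } n_k\le n<n_{k+1}.
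$$

*The prior can be taken discrete, or absolutely continuous with respect to any given $\Lambda$ of full support.*

*Proof.* By Halmos and Savage (1949), a dominated family has a countable subfamily with the same null sets. Applying this for each $n$ gives a discrete prior $\rho$ on $N$ with $m_{\rho,n}>0$ almost surely under every $\theta\in N$. If $\Lambda$ is given, take $\rho=\Lambda$, which has the same property.

Split all sufficiently large indices $k$ into consecutive finite groups $J_1,J_2,\dots$ with $\sum_{k\in J_i}g_kQ(E_k)\le 4^{-i}/2$. The measure

$$
2\cdot4^i\sum_{k\in J_i}g_k\,Q(\,\cdot\cap E_k)
$$

has mass at most one. Add a multiple of $Q$ to make it a probability measure $Q_i$. If $k\in J_i$ and $n\ge n_k$, the density of $Q_i$ on $\mathcal F_n$ is at least $2\cdot4^ig_kq_n$ on $E_k$.

Apply Theorem 1 to the alternative $Q_i$, with $a=2^{-i}$ and $T=\max_{k\in J_i}n_{k+1}$, and call the resulting prior $\mu_i$. Set

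$$
\mu=\tfrac12\rho+\sum_{i\ge1}2^{-i-1}\mu_i .
$$

Outside an event of $P_\theta$-probability at most $10\cdot2^{-i}$, we have, for all $k\in J_i$ and $n_k\le n<n_{k+1}$,

$$
m_{\mu,n}\ge 2^{-i-1}\cdot2^{-i}\cdot2\cdot4^i g_kq_n=g_kq_n\quad\text{on }E_k .
$$

Since $m_{\mu,n}>0$ almost surely, the Borel–Cantelli lemma gives the assertion. ∎

### 2.1 Example

A smooth null prior need not be consistent, even when the alternative gives the null probability zero. Let $Y_i\sim\mathcal N(\theta,I_2)$ and $N=\{\theta:\theta_1=0\}$. Let $\Lambda$ be standard normal on this line, and let $\Pi$ have density proportional to $|\theta|^{-3/2}e^{-|\theta|^2}$ on the plane.

Under $\theta=0$, substituting $h/\sqrt n$ for the integration variable shows that $m_{\Lambda,n}/f_{0,n}$ is of order $n^{-1/2}$ in probability, whereas $q_n/f_{0,n}$ is of order $n^{-1/4}$. Hence $\mathrm{BF}_n(\Lambda)\to0$ at a parameter for which the null is true. The next section shows that an arbitrarily small change to $\Lambda$ removes all such failures at once.

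## 3 Coherence Does Not Obstruct Consistency

By the *iid case* we mean that the observations take values in a Polish space, are independent and identically distributed under each $P_\theta$, and $Q=P_\Pi$ for some prior $\Pi$.

**Theorem 2 (Existence of a consistent null prior).** *In every dominated model the following are equivalent.*

*(a) There are events $E_n\in\mathcal F_n$ with $Q(E_n)\to0$ and $P_\theta(E_n)\to1$ for every $\theta\in N$.*

*(b) There are priors $\mu_n$ on $\Theta$ such that $\mathrm{BF}_n(\mu_n)\to0$ in $Q$-probability and $\mathrm{BF}_n(\mu_n)\to\infty$ in $P_\theta$-probability for every $\theta\in N$.*

*(c) There is one prior $\mu$ on $N$ such that $\mathrm{BF}_n(\mu)\to0$ $Q$-almost surely and $\mathrm{BF}_n(\mu)\to\infty$ in $P_\theta$-probability for every $\theta\in N$.*

*In the iid case the divergence in (c) can be made almost sure at every $\theta\in N$. If a prior $\Lambda$ of full support on $N$ is given, $\mu$ can in addition be taken equivalent to $\Lambda$ and arbitrarily close to it in total variation.*

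*Proof.* Clearly (c) implies (b), and (b) implies (a) with $E_n=\{\mathrm{BF}_n(\mu_n)>1\}$.

Assume (a). Choose $n_1<n_2<\cdots$ with $Q(E_{n_k})\le4^{-k}$, and apply Lemma 1 to these events with $g_k=2^k$. Since $P_\theta(E_{n_k})\to1$, we obtain $\mathrm{BF}_n(\mu)\to\infty$ in $P_\theta$-probability. The divergence is almost sure if $E_n$ occurs for all large $n$ almost surely.

For any prior $\mu$ on $N$ and any $x>0$,

$$
Q(\mathrm{BF}_n(\mu)>x)\le Q(E_n)+P_\mu(E_n^c)/x\to0
$$

by dominated convergence. The supermartingale $\mathrm{BF}_n(\mu)$ converges $Q$-almost surely, so its limit is zero. This proves (c).

In the iid case we first improve the events by a majority vote, a standard device (e.g., Nobel, 2006). Let $b=\lfloor\sqrt n\rfloor$, divide the first $b^2$ observations into $b$ blocks of length $b$, and let $E_n'$ be the event that at least half of the blocks fall in $E_b$. Markov's inequality gives $Q(E_n')\le2Q(E_b)\to0$. Once $P_\theta(E_b)\ge3/4$, Hoeffding's inequality gives $P_\theta(E_n')\ge1-e^{-b/8}$. Thus $E_n'$ occurs for all large $n$ almost surely, under each $\theta\in N$.

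For the last assertion, take $\mu\ll\Lambda$ in Lemma 1 and replace it by $(1-\varepsilon)\Lambda+\varepsilon\mu$. The new Bayes factor is at least $\varepsilon$ times the old one. ∎

Condition (a) involves no rates and no uniformity. It holds whenever some test is consistent at each null parameter and at $\Pi$-almost every alternative. For closed nulls it reduces to $\Pi(N)=0$.

**Corollary 1 (Closed nulls).** *In the iid case, let $\Pi$ be any prior and let $N$ be closed in $\Theta$ for weak convergence of the law of $Y_1$. There is a prior $\mu$ on $N$ with $\mathrm{BF}_n(\mu)\to\infty$ almost surely at every $\theta\in N$ if and only if $\Pi(N)=0$. For this prior, $\mathrm{BF}_n(\mu)\to0$ exponentially fast, almost surely, at every $\theta\notin N$ in the Kullback–Leibler support of $\Pi$.*

*Proof.* Metrize weak convergence by $d(P,P')=\sum_{j\ge1}2^{-j}|P\varphi_j-P'\varphi_j|$, for suitable continuous $\varphi_j$ with values in $[0,1]$. In the arguments of $d$, we write $\theta$ for the law of $Y_1$ under $P_\theta$. The empirical measure $\hat P_n$ satisfies $E_\theta\,d(\hat P_n,\theta)\le1/(2\sqrt n)$. The bounded differences inequality therefore gives

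$$
P_\theta\big(d(\hat P_n,\theta)>\varepsilon\big)\le e^{-n\varepsilon^2/2}\qquad(\varepsilon\ge n^{-1/2}). \tag{4}
$$

Let $E_n=\{d(\hat P_n,N)\le n^{-1/4}\}$. Since $N$ is closed, $P_\theta(E_n)\to1_N(\theta)$ for every $\theta$, and so $Q(E_n)\to\Pi(N)$. If $\Pi(N)=0$, Theorem 2 applies. Conversely, $Q(\mathrm{BF}_n(\mu)\to\infty)=0$, so divergence throughout $N$ forces $\Pi(N)=0$.

The last assertion is the argument of Schwartz (1965). For $D\in\mathcal F_n$ and $x>0$,

$$
P_\theta(m_{\mu,n}>xf_{\theta,n})\le P_\theta(D^c)+P_\mu(D)/x. \tag{5}
$$

Take $0<2\varepsilon<d(\theta,N)$, $D=\{d(\hat P_n,\theta)\le\varepsilon\}$ and $x=e^{-n\varepsilon^2/4}$. By Eq. (4) the bound is summable in $n$, so $m_{\mu,n}/f_{\theta,n}$ decays exponentially. Schwartz showed that $\liminf n^{-1}\log(q_n/f_{\theta,n})\ge0$ almost surely when $\Pi$ charges every Kullback–Leibler neighborhood of $\theta$. The two bounds give the claim. ∎

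Corollary 1 extends the point-null theorem of Dass and Lee (2004) to every closed composite null. In the model of all Lebesgue densities, such nulls include normality, symmetry, unimodality, independence of two coordinates, and equality of two marginal distributions. The alternative may be any prior on densities that gives the null probability zero, and no estimate of its mass near the null is needed.

## 4 The Price of Coherence is Logarithmic

A fixed prior may still gather evidence more slowly than a sequence of priors. A *rate* is a nondecreasing sequence $1\le L_n\to\infty$. We say that priors $\mu_n$ *attain* a positive sequence $(L_n)$ if

$$
L_n/\mathrm{BF}_n(\mu_n)=O_{P_\theta}(1)\quad\text{for every }\theta\in N .
$$

**Theorem 3 (The price of coherence).** *Let $G:[1,\infty)\to(0,\infty)$ be nondecreasing.*

*(i) Suppose $\int_1^\infty G(x)x^{-2}dx<\infty$. In every dominated model, if priors $\mu_n$ on $\Theta$ attain a rate $L_n$, then one prior $\mu$ on $N$ satisfies $\mathrm{BF}_n(\mu)/G(L_n)\to\infty$ in $P_\theta$-probability for every $\theta\in N$.*

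*(ii) Suppose the integral diverges. For $Y_i\sim\mathcal N(\theta,1)$ with a standard Cauchy alternative, there are a compact null $N$ and a rate $L_n$ such that priors $\mu_n$ on $N$ attain $L_n$, but no fixed prior on $\mathbb R$ attains $G(L_n)$. Neither $N$ nor $L_n$ depends on $G$.*

*Proof.* Part (ii) is proved in Appendix B. For (i), the integral condition gives $\sum_k2^{-k}G(2^{k+1})<\infty$. Choose positive $h_k\to\infty$ so slowly that $\sum_kh_k^22^{-k}G(2^{k+1})<\infty$.

The nonempty sets among $\{n:2^k\le L_n<2^{k+1}\}$ are consecutive finite intervals. For each of them let $n_k$ be its first element, and put

$$
E_k=\{\mathrm{BF}_{n_k}(\mu_{n_k})\ge2^k/h_k\},\qquad g_k=h_kG(2^{k+1}).
$$

Eq. (2) gives $Q(E_k)\le h_k2^{-k}$, so Lemma 1 applies. Because the $\mu_n$ attain $L_n$, we have $P_\theta(E_k)\to1$ for $\theta\in N$. With probability tending to one, therefore, $\mathrm{BF}_n(\mu)\ge g_k\ge h_kG(L_n)$ throughout the interval that starts at $n_k$. ∎

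Thus a coherent Bayes factor can always reach $L_n/(\log L_n)^{1+\varepsilon}$, and cannot always reach $L_n/\log L_n$. The loss depends only on the amount of evidence. It does not involve the sample size or the complexity of the model.

Part (i) uses nothing about the competing procedure except Eq. (2), so it holds with any probability density in the numerator. The same integral occurs in Dawid et al. (2011), for the different problem of insuring a gambler against a fall from the running maximum of their capital.

## 5 Consistent Peri-Nulls in Regular Models

We now return to the parametric setting. Consider the iid case with $\Theta\subset\mathbb R^p$ open, an identifiable model, and an alternative $\Pi$ with a positive continuous density. Assume the following.

**(R1)** On each compact subset of $\Theta$, the Hellinger distance between single-observation laws is at most a constant times $|\theta-\theta'|$.

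**(R2)** For every $\theta$ and $\varepsilon>0$, the posterior satisfies $\Pi(\theta':|\theta'-\theta|>n^{-1/2+\varepsilon}\mid Y^n)\to0$, $P_\theta$-almost surely.

Both conditions hold, for instance, in regular exponential families. By (R1), the total variation distance between $P_\theta$ and $P_{\theta'}$ on $\mathcal F_n$ is $O(\sqrt n\,|\theta-\theta'|)$ on compact sets.

We use two facts about dimension (Falconer, 2003, Chapter 3). Write $A^r$ for the closed $r$-neighborhood of $A$. The upper box dimension of a bounded set $A$ is the infimum of the $t$ for which $\mathrm{vol}(A^r)=O(r^{p-t})$ as $r\downarrow0$. The packing dimension of $N$ is the infimum of the $t$ for which $N$ is a countable union of bounded sets of upper box dimension at most $t$.

**Theorem 4 (Shape and growth exponent of a consistent peri-null).** *Under these conditions:*

*(i) There is a prior $\mu$ on $N$ with*

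$$
\mathrm{BF}_n(\mu)\to\infty\ \text{ a.s. for every }\theta\in N,\qquad \mathrm{BF}_n(\mu)\to0\ \text{ a.s. for every }\theta\notin N
$$

*if and only if $N$ has volume zero and is both $F_\sigma$ and $G_\delta$. The condition remains necessary for sample-size-dependent priors on $\Theta$ and convergence in probability.*

*(ii) If $N$ has packing dimension $D<p$, some prior $\mu$ on $N$ satisfies*

$$
\liminf_{n\to\infty}\frac{\log\mathrm{BF}_n(\mu)}{\log n}\ge\frac{p-D}{2}\quad\text{a.s. for every }\theta\in N .
$$

*No sequence of priors attains $n^s$ with $s>(p-D)/2$.*

*Proof.* **Necessity in (i).** The functions $u_n(\theta)=P_\theta(\mathrm{BF}_n(\mu_n)>1)$ are continuous and converge pointwise to $1_N$. Hence $N=\bigcup_j\bigcap_{n\ge j}\{u_n\ge3/4\}$ is $F_\sigma$, and so is its complement by the same argument. Eq. (2) and Fatou's lemma give $\Pi(N)\le1/x$ for all $x>0$, so $N$ has volume zero.

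**Sufficiency in (i).** Write $N=\bigcup A_k$ and $\Theta\setminus N=\bigcup B_k$ as increasing unions of nonempty compact sets. By (R1) and identifiability, these sets are compact for the metric $d$, and $d(A_k,B_k)>0$. Corollary 1 gives a prior $\mu_k$ on $A_k$ whose Bayes factor diverges almost surely throughout $A_k$. Choose integers $t_k$ with $d(A_k,B_k)>2t_k^{-1/4}$, and let

$$
\mu=c\sum_{k\ge1}2^{-k}e^{-t_k}\mu_k ,
$$

where $c$ normalizes. Then $\mathrm{BF}_n(\mu)\to\infty$ almost surely throughout $N$.

Now let $\theta\in B_l$, $n\ge t_l$ and $D_n=\{d(\hat P_n,\theta)\le n^{-1/4}\}$. If $t_k\le n$, then $d(\theta,A_k)>2n^{-1/4}$: for $k\ge l$ because $\theta\in B_k$, and for $k<l$ because $A_k\subset A_l$. By Eq. (4),

$$
P_\theta(D_n^c)\le e^{-\sqrt n/2},\qquad P_\mu(D_n)\le e^{-\sqrt n/2}+ce^{-n}.
$$

Eq. (5) and Borel–Cantelli show that $m_{\mu,n}/f_{\theta,n}$ almost surely decays faster than every power of $n$.

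For the denominator, let $U_n$ be the ball of radius $n^{-3}$ around $\theta$. The probability $P_\theta(q_n<\frac12\Pi(U_n)f_{\theta,n})$ is at most twice the total variation distance between $P_\theta$ and $P_{\Pi(\cdot\mid U_n)}$ on $\mathcal F_n$. This is $O(n^{-5/2})$, which is summable. So $q_n/f_{\theta,n}$ is eventually at least a constant times $n^{-3p}$, and $\mathrm{BF}_n(\mu)\to0$ almost surely.

**Attainability in (ii).** Fix $0<s<(p-D)/2$. Choose $t\in(D,p-2s)$ and $\varepsilon>0$ such that $s'=(\frac12-\varepsilon)(p-t)>s$. The set $N$ is a countable union of sets $A\subset N$ with compact closure in $\Theta$ and $\Pi(A^r)=O(r^{p-t})$. For such an $A$ put

$$
r_n=n^{-1/2+\varepsilon},\qquad E_n=\{\Pi(A^{r_n}\mid Y^n)>1/2\}.
$$

Under $Q$ the expected posterior equals the prior, so $Q(E_n)\le2\Pi(A^{r_n})=O(n^{-s'})$. By (R2), $E_n$ occurs for all large $n$ almost surely when $\theta\in A$.

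Apply Lemma 1 to the null $A$, with $n_k=2^k$, the events $E_{n_k}$, and $g_k=k2^{ks}$. The resulting prior has $\mathrm{BF}_n/n^s\to\infty$ almost surely throughout $A$. Finally, mix these priors with positive weights over the countably many $A$ and over a sequence $s\uparrow(p-D)/2$.

**Optimality in (ii).** Suppose that $\mu_n$ attain $n^s$. Let compact sets $K_j$ increase to $\Theta$. The sets

$$
C_j=\{\theta\in N\cap K_j:\ P_\theta(\mathrm{BF}_n(\mu_n)\ge n^s/j)\ge3/4\ \text{ for all }n\ge j\}
$$

cover $N$. By (R1) there is a small $c_j>0$ such that the same probability is at least $1/2$ within distance $c_j/\sqrt n$ of $C_j$. Eq. (2) then gives $\Pi(C_j^{c_j/\sqrt n})\le2jn^{-s}$ for $n\ge j$. The density of $\Pi$ is bounded below near $K_j$, so $\mathrm{vol}(C_j^r)=O(r^{2s})$. Hence $D\le p-2s$. ∎

For a smooth null of dimension $p_0$, the exponent in (ii) is the familiar $(p-p_0)/2$. The theorem identifies packing dimension as the number of free parameters of an arbitrary null.

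The two necessary conditions in (i) have known counterparts. The topological one appears in the theory of consistent testing (Dembo and Peres, 1994; Boeken et al., 2026), and the volume condition in the theory of superefficient coding (Barron and Hengartner, 1998). The content of (i) is that together they suffice, with a fixed null prior and an unchanged alternative. Part (ii) is a statistical analogue of the characterization of packing dimension by betting strategies (Athreya et al., 2007).

## 6 Example

We revisit the $t$-test of Ly and Wagenmakers (2022). Let $Y_i\sim\mathcal N(\sigma\delta,\sigma^2)$, with prior $\sigma^{-1}d\sigma$ under both hypotheses and a Cauchy prior on $\delta$ under the alternative. Fix a width $\kappa_0>0$, and let the peri-null prior $\mu$ be the law of

$$
\delta=\pm\,\kappa_0\sum_{j\ge1}Z_j\,10^{-j^2},
$$

where the sign and the digits $Z_j\in\{0,\dots,9\}$ are independent and uniform. This prior has no atoms, so with probability one the effect differs from zero in some decimal place, as Tukey demanded. Its support $C$ is a compact subset of $[-\kappa_0,\kappa_0]$ that contains zero. We claim that, almost surely and for every $\sigma$,

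$$
\log\mathrm{BF}_n=\tfrac12\log n+O(\sqrt{\log n})\quad\text{if }\delta\in C,\qquad \limsup_n\tfrac1n\log\mathrm{BF}_n<0\quad\text{if }\delta\notin C. \tag{6}
$$

Because the prior on $\sigma$ is improper, we verify this directly. Let $w=\bar Y_n/(n^{-1}\sum Y_i^2)^{1/2}$. Integrating out $\sigma$ leaves the likelihood

$$
\ell_n(\delta)\propto e^{-n\delta^2/2}\int_0^\infty u^{n-1}e^{-nu^2/2+nw\delta u}\,du .
$$

Let $U$ have density proportional to the integrand. Then $(\log\ell_n)'=-n\delta+nwEU$ and $(\log\ell_n)''=-n+n^2w^2\operatorname{Var}U$. The log density of $U$ has second derivative at most $-n$, so $\operatorname{Var}U\le1/n$ (Brascamp and Lieb, 1976). With $\hat\delta$ the maximizer of $\ell_n$, it follows that

$$
e^{-n(x-\hat\delta)^2/2}\le\ell_n(x)/\ell_n(\hat\delta)\le e^{-n(1-w^2)(x-\hat\delta)^2/2}. \tag{7}
$$

Integration by parts gives $EU^2=1+w\delta\,EU$. At the maximizer we also have $\hat\delta=wEU$, and hence

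$$
\hat\delta=\frac{w}{\sqrt{1-w^2}}\sqrt{1-\operatorname{Var}U}.
$$

The first factor is the maximum likelihood estimate of $\delta$. By the law of the iterated logarithm, $n(\hat\delta-\delta)^2=O(\log\log n)$ almost surely. Moreover, $1-w^2\to1/(1+\delta^2)>0$.

Divide both marginal likelihoods by $\ell_n(\hat\delta)$. By Eq. (7), the denominator is of exact order $n^{-1/2}$. The numerator is at most one, and it is exponentially small if $\delta\notin C$.

If $\delta\in C$, matching its sign and its first $j$ digits $Z_1,\dots,Z_j$ shows that $\mu$ gives mass at least $10^{-j}/2$ to the interval $\delta\pm\kappa_010^{-j^2}$. The interval $\delta\pm n^{-1/2}$ therefore has mass at least $e^{-O(\sqrt{\log n})}$. By Eq. (7) the numerator has a lower bound of the same form, which proves Eq. (6). To first order, this peri-null accumulates log evidence as fast as Jeffreys's point-null.

## 7 Concluding Comments

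Consistency under the null never requires a prior that depends on the sample size. Whenever the null can be told apart from the given alternative at all, a fixed null prior does so at every null parameter. It gives up little more than a logarithmic factor of the attainable evidence, and a loss of that size is sometimes unavoidable.

The results have limits. The priors of Theorems 2 and 3 come from an existence argument and depend on the alternative. They need not treat nuisance parameters as the alternative does, and their existence does not certify any particular default prior.

For the peri-null itself, Theorem 4 marks the boundary. Against a smooth alternative, a consistent null can be uncountable and its prior free of atoms, but it must have volume zero. Researchers who want unbounded evidence for a whole interval of negligible effects must remove that interval from the alternative.

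## Appendix A: The Finite-Horizon Prior

Let $\lambda$ be a probability measure on $\mathcal F_T$ that dominates $Q$ and all $P_\theta$. For $n\le T$ we take densities with respect to its restriction to $\mathcal F_n$. This changes the event in Eq. (3) only by a $P_\theta$-null set.

We first treat a single sample size. The following lemma is related to the reverse information projection, but it produces an actual mixture.

**Lemma 2.** *Let $r\ge0$ be $\mathcal F_n$-measurable and $\lambda$-integrable, and let $\gamma>0$. There is a discrete measure $\nu$ on $N$, of mass at most $\gamma^{-1}\int r\,d\lambda$, such that $P_\theta(m_{\nu,n}<r)\le\gamma$ for all $\theta\in N$.*

*Proof.* Put $\Psi(\nu)=\int\min(m_{\nu,n},r)\,d\lambda$. Let $\mathcal V$ be the set of finite discrete measures on $N$ with $\Psi(\nu)\ge\gamma\nu(N)$, ordered setwise. It contains zero, and its members obey the stated mass bound.

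Consider a chain in $\mathcal V$ with no largest element. Choose an increasing sequence in it whose masses tend to the supremum of the masses in the chain. Each member of the chain lies below some term of this sequence. The limit of the sequence is discrete, and it belongs to $\mathcal V$ by monotone convergence. By Zorn's lemma, $\mathcal V$ has a maximal element $\nu$.

For $\theta\in N$ let $\delta_\theta$ be the unit mass at $\theta$. As $t\downarrow0$,

$$
\frac{\Psi(\nu+t\delta_\theta)-\Psi(\nu)}{t}=\int\min\Big(f_{\theta,n},\frac{(r-m_{\nu,n})_+}{t}\Big)d\lambda\ \uparrow\ P_\theta(m_{\nu,n}<r).
$$

If this limit exceeded $\gamma$, then $\nu+t\delta_\theta\in\mathcal V$ for small $t$, contradicting maximality. ∎

*Proof of Theorem 1.* We (i) solve the problem for finitely many null parameters, (ii) pass to a limit that serves all of them but need not come from a prior, and (iii) repair an approximation to that limit with Lemma 2. Step (i) adapts the argument behind Levin's (1976) neutral measure.

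Put $c=8a$. Let $\mathcal K$ be the set of vectors $X=(X_1,\dots,X_T)$ such that each $X_n$ is $\mathcal F_n$-measurable with values in $[0,1]$, and

$$
cX_nq_n\le m_{\mu,n}\quad\lambda\text{-a.e.},\quad n=1,\dots,T, \tag{8}
$$

for some finitely supported prior $\mu$ on $N$. This is a bounded convex subset of $L^2(\lambda)^T$, so its norm closure $\overline{\mathcal K}$ is weakly compact. On $\overline{\mathcal K}$ define

$$
\Phi_\theta(X)=E_\theta\big[1-\min_{n\le T}X_n\big].
$$

Each $\Phi_\theta$ is convex. It is also norm continuous, because $P_\theta\ll\lambda$ and the integrand is bounded. Hence the sets $\{X\in\overline{\mathcal K}:\Phi_\theta(X)\le c/2\}$ are weakly closed.

**Step (i).** Let $S\subset N$ be finite. For a prior $\mu$ on $S$, put $X_n^\mu=\min\{1,m_{\mu,n}/(cq_n)\}$, with $X_n^\mu=1$ where $q_n=0$. Then $X^\mu\in\mathcal K$, and $\mu\mapsto\Phi_\theta(X^\mu)$ is continuous by bounded convergence.

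Under $P_\mu$, the ratio $q_n/m_{\mu,n}$ is a nonnegative supermartingale with mean at most one. Ville's inequality gives $P_\mu(\min_nX_n^\mu<u)\le cu$ for $0<u\le1$. Therefore

$$
\sum_{\theta\in S}\mu(\{\theta\})\,\Phi_\theta(X^\mu)=\int_0^1P_\mu\big(\min_nX^\mu_n<u\big)\,du\le c/2 .
$$

So every $\mu$ in the simplex lies in the closed set $\Gamma_\theta=\{\mu:\Phi_\theta(X^\mu)\le c/2\}$ for some $\theta$ in its own support. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed sets with this covering property have a common point. Thus some $X\in\mathcal K$ has $\Phi_\theta(X)\le c/2$ for all $\theta\in S$.

**Step (ii).** By weak compactness and the finite intersection property, some $X^*\in\overline{\mathcal K}$ has $\Phi_\theta(X^*)\le c/2$ for all $\theta\in N$. Markov's inequality gives

$$
P_\theta\big(\min_nX_n^*\le1/2\big)\le c\qquad(\theta\in N). \tag{9}
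$$

**Step (iii).** Since $Q\ll\lambda$, we can choose $X\in\mathcal K$ so close to $X^*$ that each event $B_n=\{X_n<X_n^*-1/4\}\in\mathcal F_n$ has $Q(B_n)\le T^{-2}$. Let $\mu_0$ be a prior for which this $X$ satisfies Eq. (8).

The events $B_n$ may still be likely under some null parameters. To cover them, apply Lemma 2 with

$$
r_n=\tfrac c4\,q_n1_{B_n},\qquad\gamma=\frac{c}{4T}.
$$

This gives a discrete measure $\nu_n$ of mass at most $TQ(B_n)\le1/T$. The measure $\nu=\mu_0+\sum_{n\le T}\nu_n$ has mass between one and two.

Fix $\theta\in N$. By Eq. (9) and Lemma 2, outside an event of $P_\theta$-probability at most $c+T\gamma=10a$ we have $X_n^*>1/2$ and $m_{\nu_n,n}\ge r_n$ for all $n\le T$. Off $B_n$, the first inequality gives $X_n>1/4$, so $m_{\mu_0,n}\ge cq_n/4$. On $B_n$, the second gives $m_{\nu_n,n}\ge cq_n/4$. In both cases the prior $\mu=\nu/\nu(N)$ satisfies $m_{\mu,n}\ge cq_n/8=aq_n$. ∎

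## Appendix B: Sharpness of the Integral Test

*Proof of Theorem 3(ii).* We (i) construct the null, (ii) show that sample-size-dependent priors attain $L_n$, and (iii) show that a fixed prior attaining $G(L_n)$ forces the integral to converge.

**Step (i).** We define decreasing sets $N_k$, each a finite union of disjoint closed intervals of positive length, starting from $N_0=[0,1/2]$. Suppose $N_k$ has $v_k$ components, the shortest of length $l_k$. Choose $n_k$, larger than its predecessor, with

$$
4v_kn_k^{-1/4}\le2^{-k},\qquad 256/(n_kl_k^2)\le2^{-k}. \tag{10}
$$

To form $N_{k+1}$, keep the closed left half of each component $I$. Inside its open right half, keep finitely many disjoint closed intervals of total length at most $2^{-k}|I|/2$, whose left endpoints come within $1/n_k$ of every point of that half.

Let $N=\bigcap_kN_k$. Left endpoints are never removed, so they belong to $N$. The largest component length tends to zero, and

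$$
|N_k|\le\tfrac12\,2^{-k}\prod_{j\ge0}(1+2^{-j})\le\tfrac52\,2^{-k}.
$$

Put $L_n=2^k$ for $n_k\le n<n_{k+1}$, and $L_n=1$ for $n<n_0$.

**Step (ii).** Let $E_n$ be the event that $\bar Y_n$ is within $n^{-1/4}$ of $N$. Then $P_\theta(E_n)\to1$ on $N$. For $n\ge n_k$, Eq. (10) shows that this neighborhood has length at most $3\cdot2^{-k}$. Under $Q$ the density of $\bar Y_n$ is at most $1/\pi$, so $Q(E_n)\le1/L_n$.

For each $j\ge1$ apply Lemma 2 with $r=4^{-j}L_nq_n1_{E_n}$ and $\gamma=2^{-j}$. The resulting measures have masses at most $2^{-j}$, so their sum can be increased to a prior $\mu_n$ on $N$. For all $\theta\in N$ and all $j$,

$$
P_\theta\big(\mathrm{BF}_n(\mu_n)<4^{-j}L_n\big)\le P_\theta(E_n^c)+2^{-j}.
$$

Thus the $\mu_n$ attain $L_n$.

**Step (iii).** Suppose that a fixed prior $\mu$ on $\mathbb R$ attains $G(L_n)$. The closed sets

$$
C_j=\{\theta\in N:\ P_\theta(\mathrm{BF}_n(\mu)\ge G(L_n)/j)\ge3/4\ \text{ for all }n\ge j\}
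$$

cover the compact set $N$. By Baire's theorem, some $C_j$ contains $N\cap I$ for a component $I$ of some $N_{k_0}$.

For $k\ge k_0$, let $J_k$ be the open right half of the leftmost component of $N_k$ in $I$. The $J_k$ are disjoint, and $|J_k|=2^{k_0-k-1}|I|\ge l_k/2$. Let $J_k'$ be the middle half of $J_k$ and $J_k''$ its middle three quarters. Define

$$
H_k=\{\bar Y_{n_k}\in J_k''\}\cap\{\mathrm{BF}_{n_k}(\mu)\ge G(2^k)/j\}.
$$

By Chebyshev's inequality and Eq. (10), $P_\theta(|\bar Y_{n_k}-\theta|\ge|J_k|/8)\le2^{-k}$ for every $\theta$. Consequently

$$
P_\mu(H_k)\le\mu(J_k)+2^{-k}. \tag{11}
$$

Each $\theta\in J_k'$ is within $1/n_k$ of a point of $N\cap I\subset C_j$. The two laws on $\mathcal F_{n_k}$ differ by at most $n_k^{-1/2}$ in total variation. Hence $P_\theta(H_k)\ge3/4-n_k^{-1/2}-2^{-k}\ge1/2$ for large $k$, and

$$
P_\mu(H_k)\ge\frac{G(2^k)}{j}\,Q(H_k)\ge\frac{G(2^k)}{2j}\,\Pi(J_k')\ge c\,2^{-k}G(2^k),
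$$

with $c>0$ independent of $k$. Because the $J_k$ are disjoint, the right side of Eq. (11) is summable. Therefore $\sum_k2^{-k}G(2^k)<\infty$, and since $G$ is nondecreasing, $\int_1^\infty G(x)x^{-2}dx<\infty$. ∎
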